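# The Sample Complexity of Learning Dependencies among Many Weak Sources without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision requires learning the dependencies among $n$ noisy sources while the true label stays hidden. Bach et al. (2017) gave a guarantee of nominal order $n\log n$ for pairwise dependencies, observed logarithmic scaling in simulations, and asked whether higher-order dependencies can be learned as cheaply. We determine the optimal rates for every fixed number $k$ of classes. We assume that the sources are two-valued, have arbitrary class-conditional accuracies, form clusters of bounded size, and together carry a bounded, full-rank signal about the label.

For dependencies of constant strength and one sign in every class, such as pairwise correlations, the rate is $\Theta(n^{1-1/(2\lfloor\log_2k\rfloor+1)})$. For dependencies of constant strength on average over the classes, such as conjunctions, it is $\Theta(n^{1-1/(2k-1)})$. With labels, $O(\log n)$ samples suffice for both. In this setting, higher-order dependencies are therefore polynomially harder whenever $k\ge3$, and no exponent below one works for all $k$.

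## 1 Introduction

Hand-labeled training sets are expensive, so practitioners often build them from heuristics and other noisy sources. Data programming (Ratner et al., 2016) combines these sources in a generative model with a latent true label. The model must say which sources depend on each other, or it will count shared mistakes as independent evidence.

Bach et al. (2017) proposed learning this structure from unlabeled data. For binary labels and pairwise correlations, they bound the sample size by $O(n\log n)$, treating a curvature parameter as constant. Their simulations show $\log n$ scaling, as in supervised learning. They close by asking whether dependencies that join several sources with the label admit the pairwise rate. Varma et al. (2019) later proved sublinear and logarithmic rates under effective-rank conditions, together with a logarithmic lower bound.

We ask how far such guarantees can be improved when the sources are informative collectively but may be weak individually. Under the conditions of Section 4, the optimal sample size is $\Theta(n^\alpha)$ with the following exponents.

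| Number of classes | 2 | 3 | 4 | 8 | $k$ |
|---|---|---|---|---|---|
| Correlation type | 2/3 | 2/3 | 4/5 | 6/7 | $1-1/(2\lfloor\log_2k\rfloor+1)$ |
| Conjunction type | 2/3 | 4/5 | 6/7 | 14/15 | $1-1/(2k-1)$ |

The lower bounds apply to every estimator. They hold even for deciding whether one specified pair of sources has a dependency of constant weight. They also hold when someone who knew the parameters could predict the label with 99.9% accuracy.

The hard models arrange the classes in a hierarchy. Information about each level is available only through the level above, and only the bottom level reveals whether the dependency exists. A conjunction can hide at the end of a single chain, which has depth $k-1$. A correlation acts in every class, so it must hide below every branch, and this allows depth only $\lfloor\log_2k\rfloor$. A polynomial-time estimator shows that both constructions are optimal.

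We also separate the two kinds of dependency in the exact two-class model of Bach et al., where sources have three outputs. When the dependent pairs are disjoint, correlations need $O(\log n)$ samples there, while allowing conjunctions forces $\Omega(\sqrt n)$.

## 2 Background

The label $y\in\{1,\dots,k\}$ has an unknown prior $\pi$. Each source $\lambda_j$ has two possible outputs: either two classes, or one class and abstention. We encode them as $\pm1$. As in Dawid and Skene (1979), the accuracy terms of a source may depend arbitrarily on the class.

The sources are partitioned into *clusters*, which are independent given $y$. The *structure* is this partition. We must recover it from $m$ independent draws of $\lambda=(\lambda_1,\dots,\lambda_n)$.

Bach et al. define two dependency factors, *correlation* and *conjunction*:
$$\mathbb 1\{\lambda_j=\lambda_l\},\qquad \mathbb 1\{\lambda_j\text{ and }\lambda_l\text{ both vote for }y\}.$$
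Each enters the log-probability with a weight. A correlation changes the conditional log odds ratio of the pair by the same amount in every class. A conjunction changes it only in classes for which both sources can vote.

Inner products and norms of functions of $y$ are taken in $L^2(\pi)$. For a set $W$ of sources, write
$$\mu_j(y)=\mathbb E[\lambda_j\mid y]-\mathbb E\lambda_j,\qquad A_Wf=\sum_{j\in W}\langle\mu_j,f\rangle\mu_j,\qquad \gamma_{jl}(y)=\operatorname{Cov}(\lambda_j,\lambda_l\mid y).$$

## 3 Structure Learning from Path Moments

The observable covariance of two sources is
$$C_{jl}=\mathbb E\gamma_{jl}+\langle\mu_j,\mu_l\rangle .$$
If either source is weak, the second term is small and $C_{jl}$ reveals the dependency. If both are strong, the other sources must separate the two terms.

### 3.1 Path Moments

Fix a pair $j,l$ and a union $W$ of clusters that contains neither. Let
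$$\varphi=\mathbb E[\lambda_j\mid y],\quad\psi=\mathbb E[\lambda_l\mid y],\quad\chi=\mathbb E[\lambda_j\lambda_l\mid y],\quad Tf=A_Wf+\mathbb Ef .$$
Then $\gamma_{jl}=\chi-\varphi\psi$. A *path moment of length $t$* is a number
$$\langle 1,\ d_0Td_1T\cdots Td_t1\rangle,\qquad d_i\in\{1,\varphi,\psi,\chi\},$$
where each $d_i$ acts by multiplication.

To estimate it, take independent draws $\lambda,\lambda',\lambda''$. Put $Z'_a=\lambda_a-\lambda'_a$ and $Z''_a=\lambda_a-\lambda''_a$ for $a\in W$, and put $Z'_0=Z''_0=1$. Let $X^d$ be the one of $1,\lambda_j,\lambda_l,\lambda_j\lambda_l$ that corresponds to $d$. Define a matrix indexed by $W\cup\{0\}$:
$$Y^d_{ab}=\begin{cases}0&\text{if $a,b\in W$ lie in one cluster, including $a=b$},\\ X^dZ'_aZ''_b&\text{otherwise.}\end{cases}$$
Our estimate is $(\hat M_0\cdots\hat M_t)_{00}$, where the $\hat M_i$ average $Y^{d_i}$ over independent batches.

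### 3.2 Implementation

The estimator takes a depth $h$, a small constant $\tau$, and the constants of Section 4. Each step uses fresh data.

> **Algorithm 1**
>
> 1. Estimate every $C_{jl}$ to within $\kappa/8$. Set $\Omega_j=\{l\ne j:|\hat C_{jl}|\le\kappa/2\}$.
> 2. Estimate every $r_j=\sum_{l\in\Omega_j}C_{jl}^2$ to within $s\tau^2/4$. Set $U=\{j:\hat r_j>s\tau^2/2\}$. For $j\notin U$, report the complement of $\Omega_j$ as the cluster of $j$. Let $W$ be the union of the clusters that avoid $U$.
> 3. For each pair in $U$, estimate the path moments of length at most $2h$. Report the pair as independent if the estimates are close to moments attainable with $\chi=\varphi\psi$, and as dependent otherwise. Section A.4 gives the tolerance.

## 4 Analysis

Fix $k\ge2$ and positive constants $D,p,\kappa,s,S$. Implied constants may depend on these, and $n$ is sufficiently large. Clusters have at most $D$ sources, and every class has probability at least $p$.

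The first condition says that the signal has full rank and does not rest on a few sources:
$$\langle f,A_Wf\rangle\ge s\|f\|^2\quad\text{whenever $\mathbb Ef=0$ and $W$ omits at most $\log n$ sources.}\tag{1}$$
The second bounds the total signal:
$$\sum_j\|\mu_j\|^2\le S.\tag{2}$$
Finally, dependencies must be detectable. We consider two requirements on distinct sources $j,l$ in the same cluster:
$$\min_y\gamma_{jl}(y)\ge\kappa\quad\text{or}\quad\max_y\gamma_{jl}(y)\le-\kappa,\tag{3}$$
$$|\mathbb E\gamma_{jl}|\ge\kappa.\tag{4}$$

Let $\mathcal P_k$ be the set of models satisfying (1), (2) and (3). Let $\mathcal H_k\supseteq\mathcal P_k$ be the set satisfying (1), (2) and (4). In a two-source cluster with bounded weights, a nontrivial correlation factor of constant weight gives (3), and a nontrivial conjunction factor gives (4). With labels, estimating each $\mathbb E\gamma_{jl}$ directly recovers the structure on $\mathcal H_k$ from $O(\log n)$ samples.

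**Theorem 1.** *For each $k\ge2$ there are $p_k,\kappa_k,C_k>0$ with the following property. Suppose $D\ge2$, $p\le p_k$, $\kappa\le\kappa_k$, $s\ge1$ and $S\ge C_ks$. An estimator that recovers the structure with probability at least $2/3$ on every model in the class needs*
$$m=\Omega\big(n^{1-1/(2\lfloor\log_2k\rfloor+1)}\big)\ \text{ for }\mathcal P_k,\qquad m=\Omega\big(n^{1-1/(2k-1)}\big)\ \text{ for }\mathcal H_k.$$
*This holds even if the only possible dependency is one correlation (for $\mathcal P_k$) or one conjunction (for $\mathcal H_k$) between sources 1 and 2.*

**Theorem 2.** *Let the constants be arbitrary and known. Take $h=\lfloor\log_2k\rfloor$ for $\mathcal P_k$ and $h=k-1$ for $\mathcal H_k$. Algorithm 1 runs in polynomial time and recovers the structure with probability at least $0.9$ from $O(n^{1-1/(2h+1)})$ unlabeled samples.*

The hard models have predictable labels. For classes $y\ne y'$, applying (1) to $f=\mathbb 1_y/\pi_y-\mathbb 1_{y'}/\pi_{y'}$ gives
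$$\sum_{j\in W}(\mu_j(y)-\mu_j(y'))^2\ge4s.\tag{5}$$
In our constructions, sources $3,\dots,n$ are independent given $y$. By Hoeffding's inequality, the nearest-mean rule on those sources errs with probability at most $ke^{-s/2}$. If we assume only this separation, no sublinear rate is possible.

**Theorem 3.** *Let $k=4$, with constants as in Theorem 1. If (1) is replaced by (5) in the definition of $\mathcal P_4$, for the same sets $W$, then $\Omega(n)$ samples are necessary.*

These theorems do not contradict those of Bach et al., because the hypotheses differ. We recover only dependencies among sources and put no lower bound on individual accuracies. We assume neither a known class balance nor that each source is better than chance. Our answer to their closing question concerns optimal rates under the conditions above. The lower bounds remain true without (2), but our upper bounds use it.

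## 5 The Two-Class Model with Abstentions

In the original model, $y\in\{\pm1\}$, $\lambda_j\in\{-1,0,1\}$, and source $j$ has a single accuracy term $\theta_jy\lambda_j$. We first explain why we use a signal condition in place of their curvature condition. We normalize curvature per data point, as the concentration step in their proof requires.

**Proposition 4.** *Allow accuracy and correlation dependencies, and fix any parameters and any data. Suppose each of the $n$ averaged negative log marginal pseudolikelihoods has Hessian at least $cI$ on the accuracy coordinates. Then $c=O(n^{-1/2})$.*

Their Corollary 1 asks for $64n\,c^{-2}\kappa^{-2}\log(4n/\delta)$ samples. For $\kappa\le1$, this is therefore always $\Omega(n^2\log n)$.

**Proposition 5.** *Suppose the dependent pairs are disjoint, all weights have magnitude at most $3$, and nonzero correlation and conjunction weights have magnitude at least $1/2$. Suppose also that $\sum_{j\in W}\theta_j^2\ge s$ whenever $W$ omits at most $\log n$ sources. With correlations only, $O(\log n)$ samples suffice to find the pairs. If conjunctions are also allowed, $\Omega(\sqrt n)$ samples are necessary.*

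Correlations are unusually easy in this model because they couple abstentions, which are independent of the label. A conjunction can cancel that coupling exactly.

## 6 Related Work

Fully observed sparse Ising models can be learned from logarithmically many samples (Ravikumar et al., 2010; Santhanam and Wainwright, 2012). With latent variables, Chandrasekaran et al. (2012) use linearly many in the Gaussian case.

The closest work is that of Varma et al. (2019), on binary labels and clustered sources. Their faster rates require the covariance to have small effective rank, whereas it has effective rank of order $n$ in our hard models. Their lower bound uses models with equal weights and finds that missing labels cost little. Ratner et al. (2019) treat hierarchical labels with the structure given. Lee and Gu (2026) study latent classes with block dependence when the signal suffices to cluster the data points. We know of no earlier published lower bound that is polynomial in $n$ for a constant-strength dependency in these models.

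Several of our tools come from elsewhere. Kong and Valiant (2018) use path statistics, with thresholds of the form $n^{1-1/t}$, to estimate explained variance in regression, and they prove lower bounds for that problem. We adapt these statistics by placing observed multipliers along the path. Lemma 1 is the erasure comparison of Polyanskiy and Wu (2017), which they applied to spiked models (Polyanskiy and Wu, 2018; see also Abbe and Boix-Adserà, 2020). Our hierarchies were suggested by the link between tree counts and color refinement (Dvořák, 2010; Dell et al., 2018).

Lemma 7(a) is the classical Prony argument, which also underlies the $2k-1$ threshold for mixtures (Rabani et al., 2014). Chen and Moitra (2019) show that $O(\log k)$ moments suffice for a different restricted family, mixtures of subcubes. Proposition 5 uses the standard second-moment method (Ingster and Suslina, 2003).

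## 7 Conclusion and Future Directions

For clustered two-valued sources with bounded, full-rank signal, missing labels raise the cost of structure learning from logarithmic to polynomial. The exponent is set by the deepest class hierarchy that can hide a dependency. We do not know whether the upper bounds hold without (2), or whether the bound in Proposition 5 is tight for conjunctions.

## References

- Abbe, E. and Boix-Adserà, E. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- Bach, S., He, B., Ratner, A. and Ré, C. Learning the structure of generative models without labeled data. *ICML*, 2017.
- Chandrasekaran, V., Parrilo, P. and Willsky, A. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 2012.
- Chen, S. and Moitra, A. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.
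- Dawid, A. and Skene, A. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- Dell, H., Grohe, M. and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- Lee, S. and Gu, Y. Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.
- Polyanskiy, Y. and Wu, Y. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- Polyanskiy, Y. and Wu, Y. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.
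- Rabani, Y., Schulman, L. and Swamy, C. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.
- Ratner, A., De Sa, C., Wu, S., Selsam, D. and Ré, C. Data programming: creating large training sets, quickly. *NIPS*, 2016.
- Ratner, A., Hancock, B., Dunnmon, J., Sala, F., Pandey, S. and Ré, C. Training complex models with multi-task weak supervision. *AAAI*, 2019.
- Ravikumar, P., Wainwright, M. and Lafferty, J. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.
- Santhanam, N. and Wainwright, M. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.
- Varma, P., Sala, F., He, A., Ratner, A. and Ré, C. Learning dependency structures for weak supervision models. *ICML*, 2019.

## A Proofs

### A.1 Outline and Lemma Statements

#### A.1.1 Lower Bounds

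We compare a dense matrix of weak votes with a sparse matrix of strong votes. The sparse matrix breaks mostly into small trees, and we make the two hypotheses agree on each of them.

Take two laws $P_0,P_1$ for $(z,y)$, with the same marginal for an auxiliary bit $z\in\{\pm1\}$. Take a finite list of *features* $v(y)\in[-\frac12,\frac12]$, whose values may depend on the law. Under either law, run the following experiment.

- Draw $m$ independent rows $(z_i,y_i)$.
- Give each of at most $n$ columns a fixed feature $v_j$ from the list and an independent uniform sign $\sigma_j$.
- Draw conditionally independent $B_{ij}\in\{\pm1\}$ with means $\sigma_jv_j(y_i)$.
- Obtain $\Lambda_{ij}$ by multiplying $B_{ij}$ by an independent sign with mean $\eta=\sqrt{L/n}$, where $L\ge1$ is constant.

A subgraph of the bipartite row–column graph *matches* if the $z_i$ on its rows and the $B_{ij}$ on its edges have the same joint law under both hypotheses. We write $\mathrm{KL}(X)$ for the Kullback–Leibler divergence between the two laws of $X$.

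**Lemma 1.** *Let $G$ contain each edge independently with probability $\eta^2$. Then $\mathrm{KL}(z,\Lambda)\le\mathbb E_G\,\mathrm{KL}(z,B_G)$, where $z=(z_1,\dots,z_m)$.*

**Lemma 2.** *Let $m\le n/(2L^2)$ and fix $r\ge1$. If every tree with at most $r$ rows matches, then*
$$\mathrm{KL}(z,\Lambda)=O\big(m^{r+1}/n^r+m^2/n^2\big).$$
*If every tree matches, the first term can be omitted.*

Suppose each feature has a *level* in $\{1,\dots,h\}$. Let $\mathcal G_t$ be the tuple consisting of $z$ and the features of level at most $t$. The construction has *depth $h$* if the following hold.

- **(D1)** Under both laws, $\mathbb E[v\mid\mathcal G_{t-2}]=0$ for every feature $v$ of level $t\ge2$.
- **(D2)** The law of $\mathcal G_{h-1}$ is the same under $P_0$ and $P_1$. So is the function $\mathbb E[v\mid\mathcal G_{h-1}]$, for every $v$ of level $h$.

**Lemma 3.** *At depth $h$, every tree with at most $2h$ rows matches.*

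**Lemma 4.** *Let the classes be the leaves of a tree of depth $h$ in which every internal node has two children. Identify each node with its set of leaves. Suppose that:*

1. *under both laws and for each internal node $a$, given $y\in a$, the bit $z$ is not independent of which child contains $y$;*
2. *for each node $a$ of depth less than $h$, the probabilities $P(z=\pm1,\,y\in a)$ are the same under both laws.*

*Then there are $k-1$ features giving depth $h$. Under each law, they and the constants span all functions of $y$.*

#### A.1.2 Upper Bounds

Screening leaves only a bounded number of undecided pairs. We estimate their path moments and show that these moments decide each pair. Lemmas 5 and 6 concern models in $\mathcal H_k$.

**Lemma 5.** *Fix $0<\tau\le\kappa/4$. With probability $0.95$, steps 1 and 2 reach their stated accuracy using $O_\tau(\sqrt n\log n)$ samples. On this event $|U|=O_\tau(1)$, and every $j\notin U$ has $\|\mu_j\|\le\tau$ and a correctly reported cluster.*

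**Lemma 6.** *On that event, with batches of size $m$, the estimate of a path moment of length $t\le2h$ has bias $O(\tau^2)$ and variance $O((1+n/m)^t/m)$. These constants do not depend on $\tau$.*

Call $(\pi,T,\varphi,\psi,\chi)$ *admissible* if $\min\pi\ge p$, the three functions are bounded by $1$, and $T$ is self-adjoint on $L^2(\pi)$ with $T1=1$ and spectrum in $[\min(s,1),\,1+S]$. Put $\gamma=\chi-\varphi\psi$.

**Lemma 7.** *Take two admissible tuples, numbered $0$ and $1$, with $\gamma^{(0)}\equiv0$.*

*(a) If their path moments agree up to length $2k-2$, then $\mathbb E\gamma^{(1)}=0$.*

*(b) If they agree up to length $2h$, where $h\ge1$, and $\gamma^{(1)}$ is everywhere positive or everywhere negative, then $k\ge2^{h+1}$.*

### A.2 Proof of Theorem 1

**The tested pair.** Given $z$, let $\lambda_1,\lambda_2$ have mean $z/2$, independently of each other and of everything else. Let $\xi$ be a sign independent of $y$ with mean $\rho$, where $\rho=1$ under $P_0$ and $\rho=\frac12$ under $P_1$.

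Consider a class in which $z=\omega\xi$, for a sign $\omega$ determined by the class. In that class,
$$P(\lambda_1,\lambda_2\mid y)=\tfrac14\Big(1+\tfrac{\rho\omega}2(\lambda_1+\lambda_2)+\tfrac14\lambda_1\lambda_2\Big).$$
Under $P_0$ this is a product law. Under $P_1$ it equals
$$\tfrac3{16}\,(7/3)^{\mathbb 1\{\lambda_1=\lambda_2=\omega\}},\tag{6}$$
and $\gamma_{12}(y)=3/16$.

**Conjunctions.** Let $h=k-1$ and let $y$ be uniform. In classes $1,\dots,k-2$, set $z=1$. In classes $k-1$ and $k$, set $z=\omega\xi$ with $\omega=1$ and $\omega=-1$ respectively.

Read the outputs $1$ and $-1$ of sources 1 and 2 as votes for these last two classes. By (6), $P_1$ has a conjunction of weight $\log(7/3)$, and $\mathbb E\gamma_{12}=3/(8k)$.

Use the tree whose internal nodes are $\{t,\dots,k\}$ for $t<k$. For $t\le k-2$, we have $\mathbb E[z\mid y=t]=1>\mathbb E[z\mid y>t]$. At the last split, the two means are $\pm\rho$. Given $y\in\{k-1,k\}$, the bit $z$ is uniform under both laws. Hence Lemma 4 applies.

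**Correlations.** Let $h=\lfloor\log_2k\rfloor$, and first suppose $k=2^h$. Write $y=(b_1,\dots,b_{h-1},\omega)\in\{\pm1\}^h$ and set
$$\pi(b,\omega)=2^{-h}\Big(1+\frac{\omega\zeta(b)}\rho\Big),\qquad\zeta(b)=\frac{b_1+\dots+b_{h-1}}{4h},\qquad z=\omega\xi .$$
Every class has probability at least $2^{-h-1}$. Since
$$\mathbb 1\{\lambda_1=\lambda_2=\omega\}=\tfrac12\mathbb 1\{\lambda_1=\lambda_2\}+\tfrac\omega4(\lambda_1+\lambda_2),$$
the law (6) consists of accuracy terms and a correlation of weight $\frac12\log(7/3)$, the same in every class.

Use the tree that splits on the coordinates of $y$ in order. Under both laws, $P(b,z)=2^{-h}(1+z\zeta(b))$. Revealing $b_t$ therefore moves the conditional mean of $z$ by $\pm1/(4h)$. At the last split, the means are $\pm\rho$. Again Lemma 4 applies.

If $k>2^h$, divide one class into $k-2^h+1$ equally likely subclasses, independently of $z$. Add, as features of level $h$, a basis of the mean-zero functions supported on these subclasses. They have conditional mean zero given $z$ and the original class. Thus (D1), (D2) and the spanning property persist.

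**The other sources.** In either case, divide columns $3,\dots,n$ evenly among the $k-1$ features, and let $\Lambda_{ij}$ be the output of source $j$ on row $i$. For fixed signs, these sources are independent given $y$, and $\mu_j=\eta\sigma_j(v_j-\mathbb Ev_j)$.

After $\log n$ deletions, each feature keeps at least $n/(2k)$ sources. The centered features span the mean-zero functions, so $A_W\succeq c_kL$ on that space, for some $c_k\in(0,1]$. Taking $L=s/c_k$ gives (1). Also $\sum_j\|\mu_j\|^2\le2+L/4\le C_ks$, which gives (2). Every choice of signs thus yields a model in the required class.

**Indistinguishability.** The data are generated from $(z,\Lambda)$ by the same channel under both hypotheses. A successful estimator makes the total variation distance at least $1/3$, so Pinsker's inequality gives $\mathrm{KL}(z,\Lambda)\ge2/9$. For $m\le\epsilon n^{2h/(2h+1)}$, Lemmas 2 and 3 give $\mathrm{KL}(z,\Lambda)=O(\epsilon^{2h+1})+o(1)$. This is a contradiction for small $\epsilon$. ∎

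### A.3 Proof of Theorem 3

Let $y=(b,\omega)$ be uniform on $\{\pm1\}^2$. Set $z=\omega\xi$ and define sources 1 and 2 as in Section A.2. Divide the other sources evenly between the features $b/2$ and $b\omega/2$.

Any two classes differ in one of these features, so $L=12s$ gives (5). Condition (2) holds once $C_4\ge5$.

Both features have conditional mean zero given $z$. In a nonempty forest whose column degrees are all even, some row has degree one. So on any tree, every moment (7) below with $F\ne\emptyset$ vanishes under both laws. Every tree therefore matches, and Lemma 2 gives $\mathrm{KL}(z,\Lambda)=O(m^2/n^2)$. Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

The admissible tuples with $\gamma\equiv0$ form a compact set. So do those satisfying (3), for $\mathcal P_k$, or (4), for $\mathcal H_k$. Map each tuple to its vector of path moments of length at most $2h$. This map is continuous.

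By Lemma 7, the two images are disjoint; for $\mathcal P_k$ we use $k<2^{h+1}$. Their distance in the maximum norm is therefore at least $4\epsilon$, for some $\epsilon>0$ that depends on neither $n$ nor $\tau$. Fix a finite $\epsilon$-net of the first image. Step 3 reports independence when the estimated vector is within $2\epsilon$ of this net. It is correct whenever all estimates have error at most $\epsilon$.

Choose $\tau\le\kappa/4$ so that the bias in Lemma 6 is at most $\epsilon/2$. On the event of Lemma 5, $W$ omits at most $D|U|\le\log n$ sources. By (1) and (2), the true tuple of each pair in $U$ is then admissible.

With batches of size $m=Cn^{2h/(2h+1)}$, every variance is $O(C^{-2h-1})$ for large $n$. There are $O(1)$ pairs and moments. For large $C$, Chebyshev's inequality makes all errors at most $\epsilon$ with probability $0.95$.

Since $h\ge1$, the $O(\sqrt n\log n)$ screening samples are of lower order. All computations take polynomial time. ∎

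### A.5 Proofs of Propositions

**Proof of Proposition 4.** Choose $j$ minimizing $a=|\theta_j|$. For one data point, the other accuracy weights enter the loss of source $j$ only through $t=\sum_{l\ne j}\theta_l\lambda_l$. Up to terms free of $t$, this loss is
$$-\log\cosh(t+\theta_j\lambda_j)+\log\sum_{x\in\{-1,0,1\}}w_x\cosh(t+\theta_jx),$$
with weights $w_x>0$ determined by the correlation terms.

The sum is a constant multiple of $\cosh(t+u)$ for some $|u|\le a$. So the second derivative in $t$ is
$$g=\operatorname{sech}^2(t+u)-\operatorname{sech}^2(t+\theta_j\lambda_j).$$
Since $|g|\le2a$, any coordinate direction $l\ne j$ gives $c\le2a$.

The direction $(\theta_l)_{l\ne j}$ gives $c(n-1)a^2\le\sup t^2g$. If $a\le1$, the exponential decay of $(\operatorname{sech}^2)'$ gives $t^2g=O(a)$. Then $c\le\min\{2a,O(1/(na))\}=O(n^{-1/2})$. If $a>1$, then $t^2g\le2+2a^2\le4a^2$, so $c\le4/(n-1)$. ∎

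**Proof of Proposition 5.** The joint law depends only on $y\lambda$ and factors over clusters. Abstentions in different clusters are therefore independent. For a pair with correlation weight $J$ and no conjunction, the odds ratio of the two abstention events is
$$e^J\,\frac{e^J\cosh(\theta_j+\theta_l)+\cosh(\theta_j-\theta_l)}{\cosh(\theta_j+\theta_l)+\cosh(\theta_j-\theta_l)}.$$
Its logarithm has magnitude at least $|J|$. Because the weights are bounded, the covariance of these events is bounded away from zero. Thresholding empirical covariances thus succeeds with $O(\log n)$ samples.

For the lower bound, take $(\theta_1,\theta_2,\theta_3)=(0,\log4,\log2)$. Give the pair $\{2,3\}$ correlation weight $\log(17/8)$ and conjunction weight $\log(143/1088)$.

Sum over $y$. The unnormalized weight of $(\lambda_2,\lambda_3)$ is $17/4$ whenever $\lambda_3=0$, and $5/2$ otherwise. The only case involving the conjunction is
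$$\tfrac{17}8\big(8\cdot\tfrac{143}{1088}+\tfrac18\big)=\tfrac52 .$$
So $\lambda_1,\lambda_2,\lambda_3$ are independent, and the first two are uniform. Exchanging sources 1 and 2 changes the structure but preserves this law.

For $j\ge4$, let $\theta_j=\sigma_j\theta$, with $\theta=\sqrt{2s/n}$ and independent uniform signs. Put $q(x)\propto\cosh(\theta x)$ on $\{-1,0,1\}$. Source $j$ outputs $x$ with probability $q(x)(1+\sigma_jyx\tanh\theta)$.

Condition on the labels and the first three columns. The remaining columns are independent. After averaging over its sign, each has $1+\chi^2\le\cosh(m\theta^2)$ relative to $q^{\otimes m}$. Together they have $\chi^2\le\exp(2s^2m^2/n)-1$. For $m\le\epsilon\sqrt n/s$, the data under both structures are thus within $O(\epsilon)$ of one common law in total variation. ∎

### A.6 Proofs of Lemmas

**Proof of Lemma 1.** The divergence between signs with means $a$ and $b$ is
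$$d(a,b)=\int_b^a\frac{a-x}{1-x^2}\,dx.$$
A change of variables gives $d(\eta a,\eta b)\le\eta^2d(a,b)$.

Fix one entry and let $R$ denote all other observations. By the chain rule,
$$\mathrm{KL}(R,\Lambda_{ij})\le(1-\eta^2)\,\mathrm{KL}(R)+\eta^2\,\mathrm{KL}(R,B_{ij}).$$
The right side is the divergence when $B_{ij}$ is revealed with probability $\eta^2$ and erased otherwise. Replace the entries one at a time. ∎

**Proof of Lemma 2.** Given $G$, the observations on different components are independent under both laws, so their divergences add. A matching component contributes zero. Any other contributes at most $\log3$ per edge, because the $z_i$ have the same law and each $B_{ij}$ has conditional probabilities in $[\frac14,\frac34]$. By Lemma 1, it suffices to count the edges in such components. Each edge is present with probability $L/n$.

An edge in a component with a cycle begins a simple path on some number $t\ge4$ of vertices, whose last vertex has an extra edge to an earlier one. The path has at least $\lfloor t/2\rfloor$ rows. The expected number of these configurations is at most
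$$\sum_{t\ge4}2t\,m^{\lfloor t/2\rfloor}n^{\lceil t/2\rceil}(L/n)^t=O(m^2/n^2).$$

An edge in a tree with more than $r$ rows lies in a subtree with exactly $r+1$ rows and $b\le r+1$ columns. To find one, start from the edge and add rows one at a time, using at most one new column for each. This subtree has $r+b$ edges. For each $b$, the expected number of such subtrees is
$$O\big(m^{r+1}n^b(L/n)^{r+b}\big)=O(m^{r+1}/n^r).\qquad∎$$

**Proof of Lemma 3.** The law on a tree is determined by the moments
$$\mathbb E\Big[\prod_iz_i^{e_i}\prod_{ij\in F}B_{ij}\Big]=\prod_j\mathbb E\,\sigma_j^{\deg_F(j)}\ \prod_i\mathbb E\Big[z^{e_i}\prod_{j:\,ij\in F}v_j(y)\Big],\tag{7}$$
where $e_i\in\{0,1\}$ and $F$ is a subset of its edges. Give each edge the level of its column's feature.

Suppose one of these moments differs between the laws. Then every column has even degree in $F$, and under one of the laws no row factor vanishes. By (D2), a row with at most one edge of level $h$ has the same factor under both laws. So some row $i_0$ has two edges of level $h$ in $F$.

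Walk away from $i_0$ along either edge, staying in $F$ and never backtracking. At a column we can continue, because its degree is even. Suppose we enter a row along an edge of level $t\ge2$. That row has another edge of level at least $t-1$, since otherwise its factor would vanish by (D1). We leave along that edge.

The walk therefore reaches at least $h$ new rows. Since $F$ is a forest, the two walks visit distinct rows. The tree thus has at least $2h+1$ rows. ∎

**Proof of Lemma 4.** Fix an internal node $a$. By hypothesis 1, the $2\times2$ matrix $P(\text{child}\mid z,\,y\in a)$ is defined and invertible. So every function of $z$ equals $\mathbb E[g\mid z,\,y\in a]$ for a unique $g$ that vanishes outside $a$ and is constant on each child. We say that $g$ *represents* this function on $a$.

Let $u_a$ represent $z$ on $a$. At the root, set $g_a=0$. If $a$ has parent $a'$, let $g_a$ represent $z\,P(y\in a\mid z,\,y\in a')$ on $a'$. Define the feature
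$$v_a=u_a-g_a,\qquad\text{with level }\operatorname{depth}(a)+1 .$$
Multiplying all features by one small constant puts them in $[-\frac12,\frac12]$ and preserves the three properties below.

*(D1).* Let $v_a$ have level $t\ge2$. It vanishes outside $a'$, and $\mathbb E[v_a\mid z,\,y\in a']=0$ by the choice of $g_a$. The node $a'$ has depth $t-2$, so every feature of level at most $t-2$ is constant on it. This gives (D1).

*(D2).* Let $\bar y$ be the ancestor of $y$ at depth $h-1$, or $y$ itself if it is shallower. By hypothesis 2, $(z,\bar y)$ has the same law under $P_0$ and $P_1$. Every $g_a$, and every $u_a$ with $\operatorname{depth}(a)<h-1$, is a function of $\bar y$ determined by that law. If $a$ has depth $h-1$, then under both laws
$$\mathbb E[v_a\mid z,\bar y]=z\mathbb 1_a-g_a .$$
This gives (D2).

*Spanning.* Work down from the root. Suppose the indicators of $a$ and of its sibling, if any, are in the span. Then so is $g_a$, and hence so is $u_a$. Since $u_a$ represents a nonconstant function, it takes different values on the two children of $a$. Their indicators are therefore in the span too. ∎

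**Proof of Lemma 5.** We first record a moment bound. Given $y$, the variable $x\cdot(\lambda-\mathbb E\lambda)$ has mean at most $\sqrt{S/p}\,\|x\|$ in magnitude, by (2). It is a sum of independent cluster terms whose squared ranges total at most $4D\|x\|^2$. Hoeffding's inequality gives
$$\mathbb E\big(x\cdot(\lambda-\mathbb E\lambda)\big)^4=O(\|x\|^4).\tag{8}$$

Step 1 needs $O(\log n)$ samples. For step 2, consider the vector with entries $(\lambda_j-\lambda'_j)(\lambda_l-\lambda''_l)$ for $l\in\Omega_j$. Its mean is $(C_{jl})_{l\in\Omega_j}$. By (8), its second-moment matrix has norm $O(1)$.

The inner product of two independent averages of $m$ copies therefore has mean $r_j$ and variance $O(1/m+n/m^2)$. Take $m=O_\tau(\sqrt n)$ and the median of $O(\log n)$ repetitions. This gives the required accuracy for all $j$.

Recall that $\|\mu_l\|\le1$ for every $l$. If $\|\mu_j\|\le\kappa/4$, then $|C_{jl}|\ge3\kappa/4$ for the other members of the cluster of $j$, and $|C_{jl}|\le\kappa/4$ outside it. In this case $\Omega_j$ is exactly the complement of the cluster, and $r_j\le S\|\mu_j\|^2$.

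For arbitrary $j$, a source $l$ outside both $\Omega_j$ and the cluster of $j$ has $\|\mu_l\|>3\kappa/8$. By (2), there are $O(1)$ such sources. Condition (1) then gives $r_j\ge s\|\mu_j\|^2$.

Thus $j\notin U$ implies $\|\mu_j\|\le\tau$, so its cluster is reported correctly. If $j\in U$, then $\|\mu_j\|^2\ge\min\{\kappa^2/16,\ s\tau^2/(4S)\}$. By (2), $|U|=O_\tau(1)$. ∎

**Proof of Lemma 6.** Put $\mu_0=1$ and $N^d_{ab}=\langle\mu_a,d\mu_b\rangle$ for $a,b\in W\cup\{0\}$. The path moment equals $(N^{d_0}\cdots N^{d_t})_{00}$, and $\|N^d\|\le1+S$.

Let $M^d=\mathbb EY^d$. By conditional independence, $M^d$ agrees with $N^d$ except on the zeroed diagonal blocks. There $|N^d_{ab}|\le\tau^2$, so $\|M^d-N^d\|\le D\tau^2$. Since the batches are independent, the bias is $O(\tau^2)$.

For vectors $x,x'$, the quantity $x^\top Y^dx'$ differs from $X^d(x\cdot Z')(x'\cdot Z'')$ by at most $4D\|x\|\|x'\|$. Write $M_i=M^{d_i}$. By (8) and the Cauchy–Schwarz inequality,
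$$\mathbb E\big(x^\top(\hat M_i-M_i)x'\big)^2=O\big(\|x\|^2\|x'\|^2/m\big).$$
Summing over coordinate vectors $x'$ gives $\mathbb E\|x^\top\hat M_i\|^2=O\big((1+n/m)\|x\|^2\big)$.

The estimate minus its mean equals
$$\sum_{i=0}^t\big(\hat M_0\cdots\hat M_{i-1}(\hat M_i-M_i)M_{i+1}\cdots M_t\big)_{00}.$$
By independence and the last two bounds, term $i$ has second moment $O((1+n/m)^i/m)$. ∎

**Proof of Lemma 7(a).** Let
$$a_t=\langle\varphi-\mathbb E\varphi,\ T^t(\psi-\mathbb E\psi)\rangle=\langle\varphi,T^t\psi\rangle-\mathbb E\varphi\,\mathbb E\psi .$$
The two tuples have the same $a_1,\dots,a_{2k-2}$.

Let $q(x)=\sum_tq_tx^t$ be the product of the characteristic polynomials of the two operators $T$, restricted to mean-zero functions. It has degree $2k-2$, and $q_0\ne0$. By Cayley–Hamilton, $\sum_tq_ta_t=0$ for both tuples. They therefore have the same $a_0$, and hence the same $\mathbb E\gamma=\mathbb E\chi-\mathbb E\varphi\,\mathbb E\psi-a_0$. ∎

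**Proof of Lemma 7(b).** A *word of length $t$* is a function $Td_1\cdots Td_t1$ with $d_i\in\{1,\varphi,\psi\}$. Let $V_t$ be the span of the words of length at most $t$, so that $V_0$ consists of the constants.

For words $f,f'$ of length at most $h$ and $d\in\{1,\varphi,\psi,\chi\}$, the number $\langle f,df'\rangle$ is a path moment of length at most $2h$. Taking $d=1$ shows that matching equal words defines an isometry between the two versions of $V_h$. Identify them, and call the result $V$. Let $w=\dim V$, and let $\Pi$ denote orthogonal projection onto $V$ in either tuple. Taking the other values of $d$ shows that the maps $f\mapsto\Pi(df)$ on $V$ agree between the tuples.

For $f\in V$, define in tuple $i$
$$\Phi_if=(I-\Pi)(\varphi f),\qquad\Psi_if=(I-\Pi)(\psi f).$$
Each $\Phi_i$ has rank at most $k-w$. In tuple $i$,
$$\langle f,\gamma f\rangle=\langle f,\chi f\rangle-\langle\Pi(\varphi f),\Pi(\psi f)\rangle-\langle\Phi_if,\Psi_if\rangle .$$
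The first two terms on the right agree between the tuples. Subtracting gives
$$Q(f):=\langle f,\gamma^{(1)}f\rangle=\langle\Phi_0f,\Psi_0f\rangle-\langle\Phi_1f,\Psi_1f\rangle .\tag{9}$$
By hypothesis, $Q$ is a definite quadratic form on $V$. In particular,
$$\ker\Phi_0\cap\ker\Phi_1=\{0\}.\tag{10}$$

We claim that $\dim V_{t+1}\ge2\dim V_t$ for $t<h$. Suppose $f,f'\in V_t$ satisfy $\varphi f=f'$ in tuple 0. Then $T(\varphi f-f')$ is a combination of words of length at most $h$ that vanishes in tuple 0. It therefore vanishes in tuple 1. Since $T$ is invertible, $\varphi f=f'$ there as well. By (10), $f=0$, and so $f'=0$.

Thus $(f,f')\mapsto T(\varphi f-f')$ embeds $V_t\times V_t$ in $V_{t+1}$, which proves the claim. The case $t=0$ also shows that $\varphi$ is not constant. Since $V_1=T\operatorname{span}\{1,\varphi,\psi\}$, we have $\dim V_1\in\{2,3\}$ and $w\ge2^{h-1}\dim V_1$.

If $\dim V_1=3$, then (10) gives $w\le2(k-w)$. Hence
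$$k\ge\tfrac32w\ge9\cdot2^{h-2}>2^{h+1}.$$

If $\dim V_1=2$, then $\psi=\alpha+\beta\varphi$ in tuple 0, for some scalars $\alpha,\beta$. Applying $T$ transfers this relation to tuple 1, as above. So $\Psi_i=\beta\Phi_i$, and (9) becomes
$$Q(f)=\beta\big(\|\Phi_0f\|^2-\|\Phi_1f\|^2\big).$$
Since $Q$ is definite, one of $\Phi_0,\Phi_1$ is injective. Hence $w\le k-w$, and $k\ge2w\ge2^{h+1}$. ∎
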